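# When Can Ridge Regularization Restore Invariance? Sharp Noise Thresholds in a Minimal Shortcut Model

Claude

*Autonomous unpublished manuscript*

## Abstract

With one noisy invariant coordinate and one binary shortcut, the ridge penalty has no effect on which rule logistic regression learns. We ask whether, with several shortcuts, some penalty can recover the invariant rule after the Bayes classifier has abandoned it. It can, and we determine how much noise it tolerates. For independent shortcuts with correlations $\rho_j$, the tolerance is governed by $\prod_j(1-\rho_j)$ instead of the unpenalized $\prod_j(1-\rho_j)/(1+\rho_j)$. Our upper bound has the optimal constant for every number of shortcuts. For many exchangeable shortcuts, we find the critical noise including its leading constant, the limiting window of successful penalties, and the failure exponent of each sign-flipped test family. We also give the finite-sample phase diagram. In one of its phases, a tuned penalty recovers the invariant rule at intermediate sample sizes, while every penalty fails to do so at larger ones.

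## 1 Introduction

An accurate invariant feature can be outvoted by several weaker shortcuts. Weight decay is a standard response, but the penalty does not know which features are stable, and heavy ridge regularization gives every feature a weight proportional to its label correlation. It is therefore unclear whether it should help.

Li (2026) separates shortcut attraction, shortcut transition and out-of-distribution (OOD) failure in a model with one invariant coordinate and one shortcut. The transition occurs when the average shortcut correlation exceeds the invariant correlation, whatever the penalty. The same threshold governs the comparison of the two pure rules and their selection from finite samples. We keep that model, allow $k$ shortcuts, and ask: **how much invariant noise can be tolerated if the penalty is chosen as well as possible?**

Earlier work covers the endpoints of this question. Without a penalty, population logistic regression returns the log-odds weights of Nitzan and Paroush (1982). Alavi (2026), the closest work, uses them to compute the exact unpenalized noise tolerance in this multi-shortcut model. That paper also analyzes a max-margin limit and observes in simulations that ridge can help. Tsipras et al. (2019) study one strong feature competing with many weak ones, and Nagarajan et al. (2021) explain shortcut use when the invariant feature is noiseless. Between the endpoints, Bombari and Mondelli (2025) quantify how ridge creates spurious dependence in Gaussian linear regression, and Truong and Truong (2026) report an intermediate optimum of weight decay in networks. To our knowledge, the tolerance of optimally penalized logistic regression has not been determined.

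The table summarizes the answer for $k$ shortcuts of equal correlation $\rho$, up to factors $e^{o(k)}$.

| What may be chosen | Largest noise rate allowing the invariant rule |
|---|---|
| Nothing (population, no penalty; known) | $\big((1-\rho)/(1+\rho)\big)^k$ |
| The penalty (Theorems 1 and 2) | $(1-\rho)^k$ |
| The penalty and the sample size (Theorem 4) | $(1-\rho^2)^{k/2}$ |

Theorem 1 is nonasymptotic and allows unequal correlations. Theorem 2 locates the successful penalties, Theorem 3 treats held-out error, and Theorem 4 treats finite samples. All proofs are in the appendices.

## 2 Model and Main Results

**Noisy model with several shortcuts.** Let $Y$ be a uniform sign. Let $A,B_1,\dots,B_k$ be independent signs, independent of $Y$, with
$$\mathbb P(A=-1)=\epsilon\in(0,\tfrac12),\qquad \mathbb E B_j=\rho_j=\tanh\theta_j\in(0,1).$$
The learner sees $Z=YA$ and $S_j=YB_j$. In Li's notation, $\gamma=1-2\epsilon$. For $\ell(t)=\log(1+e^{-t})$ and $\lambda\ge0$, the score $aZ+b\cdot S$ is fitted by minimizing
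$$J_\lambda(a,b)=\mathbb E\,\ell(aA+b\cdot B)+\frac\lambda2\big(a^2+\|b\|_2^2\big).$$
This objective is strictly convex and coercive. The score has the sign of $Z$ on every input exactly when
$$\delta:=a-\|b\|_1>0.$$
We call $\lambda$ *invariant* if its minimizer has $\delta>0$.

Write $\omega=\epsilon/(1-\epsilon)$. At $\lambda=0$ the model is well specified, so $a=\log(1/\omega)$ and $b_j=2\theta_j$. Thus zero is invariant exactly when
$$\omega<\prod_j\frac{1-\rho_j}{1+\rho_j}.\tag{1}$$

**Theorem 1 (Product law).** *Let $\rho_1=\max_j\rho_j$, $\Pi=\prod_j(1-\rho_j)$ and $R=\sum_j\rho_j$.*

*(a) If some $\lambda\ge0$ is invariant, then*
$$\omega<\big(2-2^{1-k}\big)\frac{\Pi}{1+\rho_1}.$$

*(b) For every $k$, the constant $2-2^{1-k}$ is the smallest possible.*

*(c) Some $\lambda>0$ is invariant whenever*
$$\omega\le\frac{\Pi}{2e(1+R)}.$$

For $k=1$, part (a) is Li's threshold $\gamma>\rho_1$. Theorem 2 shows that the factor $1+R$ in (c) cannot be removed.

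**Why a penalty helps.** Examples with $A=1$ lie in the exponential tail of the loss. Under a small penalty they alone would set $b_j\approx\theta_j$, the half log-odds familiar from boosting (Friedman et al., 2000). Examples with $A=-1$ push $b_j$ toward $2\theta_j$, but their total gradient weight is at most $\epsilon$. A suitable penalty keeps the first group dominant. At $b_j=\theta_j$ and $\delta=0$, that group has gradient weight of order $\prod_j e^{-\theta_j}/\cosh\theta_j=\Pi$.

**Several training families.** Now let training be a fixed finite mixture with weights $\alpha_l>0$. In family $l$, the $k$ shortcuts are independent with common correlation $\rho^{(l)}\in(0,1)$. The variable $A$ is independent of the family. Put
$$\rho=\min_l\rho^{(l)}=\tanh\theta,\qquad \bar\rho=\sum_l\alpha_l\rho^{(l)},\qquad \alpha=\sum_{l:\rho^{(l)}=\rho}\alpha_l,\qquad \Pi_k=\alpha(1-\rho)^k.$$
All shortcut weights are equal by symmetry. We let $k\to\infty$ with $\epsilon=\epsilon_k$.

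**Theorem 2 (Critical noise and penalty window).** *Suppose $k\bar\rho\,\epsilon_k/\Pi_k\to x\in(0,\infty]$.*

*(a) If $x<\infty$ and $k\theta\lambda_k/\Pi_k\to y\in(0,\infty)$, then*
$$\delta\to1-\log y-\frac xy.$$

*(b) If $x>1$, no penalty is invariant for large $k$.*

*(c) If $x<1$, the set $\{k\theta\lambda/\Pi_k:\lambda\text{ invariant}\}$ converges in Hausdorff distance to $[y_-,y_+]$. Here $0<y_-<1<y_+<e$ are the roots of $y(1-\log y)=x$.*

The critical noise is therefore asymptotic to
$$\frac{\alpha(1-\rho)^k}{k\bar\rho}.$$
The limiting margin is largest at $\lambda\sim\epsilon\bar\rho/\theta$. The family average, which determines the transition when $k=1$, now enters only the prefactor.

**From invariance to held-out failure.** Leaving the invariant cone need not cause failure on a particular family. Consider a test family with the same $\epsilon$ and independent shortcuts of correlation $-\tau$, where $0<\tau\le1$. Define
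$$I(t)=\frac{1+t}2\log\frac{1+t}{1+\rho}+\frac{1-t}2\log\frac{1-t}{1-\rho},\qquad K(t)=\theta t+I(0)-I(\min\{t,\rho\}).$$
The function $K$ is continuous and strictly increasing on $[0,\infty)$. We have $I(0)=\log\cosh\theta$ and $K(1)=\theta+I(0)=-\log(1-\rho)$. Since $I$ is strictly convex and $I'(0)=-\theta$, we also have $K(\tau)<2\theta\tau$.

**Theorem 3 (Held-out failure exponent).** *Suppose $\epsilon_k=e^{-k\kappa+o(k)}$ with $0<\kappa<\infty$. The infimum of the test error over $\lambda\ge0$ tends to $0$ if $\kappa>K(\tau)$, and to $1$ if $\kappa<K(\tau)$. For any penalties $\lambda_k\ge e^{-o(k)}$, the test error tends to $1$.*

With one training family, the explicit weights at $\lambda=0$ give test error tending to $1$ when $\kappa<2\theta\tau$. Hence for $K(\tau)<\kappa<2\theta\tau$, the limiting error is $1$ without a penalty, $0$ at a suitable penalty, and $1$ again at larger penalties.

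**Finite samples.** Take one training family and replace the expectation in $J_\lambda$ by an average over $n$ independent examples. Let $P_k$ be the probability that some $\lambda>0$, possibly depending on the sample, is invariant.

**Theorem 4 (Sample-size phase diagram).** *Suppose $\epsilon_k=e^{-k\kappa+o(k)}$ and $n=e^{k\chi+o(k)}$, with $0<\kappa<\infty$ and $0\le\chi<\infty$. Then*
$$P_k\to\begin{cases}1,& I(0)<\chi<\kappa\quad\text{or}\quad\min\{\chi,\kappa\}>K(1),\\[2pt] 0,&\chi<I(0)\quad\text{or}\quad\kappa<\min\{\chi,K(1)\}.\end{cases}$$

This covers every point off the phase boundaries. When $I(0)<\kappa<K(1)$, invariance is attainable for $(1-\rho^2)^{-k/2}\ll n\ll1/\epsilon$ on the exponential scale. Beyond that range it is lost at every penalty. The condition $\kappa>I(0)$ says that $Z$ has a better error exponent than the majority vote of the shortcuts, so it is the counterpart of Li's two-rule comparison.

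## 3 Analytic Checks

The following values come from the theorems. No simulations are used.

**A finite instance.** Take $k=20$ and $\rho_j=1/2$. Without a penalty, invariance requires $\omega<2.9\times10^{-10}$. Theorem 1 supplies an invariant penalty for $\omega\le1.5\times10^{-8}$ and excludes one for $\omega\ge1.3\times10^{-6}$.

**Equal family averages.** A single family with correlation $0.8$ has critical noise asymptotic to $0.2^k/(0.8k)$. An equal mixture of correlations $0.7$ and $0.9$ has the same average, but its critical noise is asymptotic to $0.3^k/(1.6k)$.

**More data.** At $\rho=0.8$, the three rates in the table are $9^{-k}$, $5^{-k}$ and $(3/5)^k$. Take $\epsilon=3^{-k}$. With probability tending to one, a sample of size $2^k$ admits an invariant penalty and a sample of size $4^k$ admits none.

## 4 Discussion

The gain depends on the linear tail of the logistic loss. Logistic and exponential losses have the same max-margin limit on separable data (Rosset et al., 2003), and here they give the same unpenalized classifier for independent shortcuts. Yet no ridge penalty improves on (1) for the exponential loss, as Appendix B shows.

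More data is known to hurt under some distribution shifts (Nguyen et al., 2024), and Alavi (2026) shows that one corrupted example can overturn a max-margin solution when shortcuts are perfect. Theorem 4 locates the loss of invariance for imperfect shortcuts and shows that retuning cannot undo it. Its lower sample-size boundary is a convex-hull threshold of the kind studied by Dyer, Füredi and McDiarmid (1992).

The model has equal feature magnitudes and independence within families. The useful penalties are exponentially small in $k$, and we do not give a procedure for choosing them from data. Theorem 4 concerns exact invariance, so a finite-sample version of Theorem 3 remains open.

## 5 Conclusion

With several shortcuts, ridge regularization can recover the invariant rule at noise rates exponentially larger than the Bayes classifier allows. The limit of this gain is set by $\prod_j(1-\rho_j)$. The unpenalized threshold, the tuned threshold and the two-rule threshold coincide for one shortcut and have three different exponents for many.

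## A Proofs for the Population Theorems

Write $\sigma(t)=(1+e^{-t})^{-1}$, $W=b\cdot B$, $p_j=(1+\rho_j)/2$ and $q_j=1-p_j$. For arbitrary weights, define
$$T=(1-\epsilon)\mathbb E\sigma(-a-W),\qquad N=\epsilon\,\mathbb E\sigma(a-W),\qquad s=N/T,$$
$$\mu_j=\frac{\mathbb E[B_j\sigma(-a-W)]}{\mathbb E\sigma(-a-W)},\qquad \nu_j=\frac{\mathbb E[B_j\sigma(a-W)]}{\mathbb E\sigma(a-W)}.$$
The minimizer is the unique solution of
$$\lambda a=T-N,\qquad \lambda b_j=T\mu_j+N\nu_j.\tag{2}$$
Its weights are positive. Indeed, $a\le0$ would give $T>N$. Likewise $b_j\le0$ would make the right side of the $j$th equation positive, as one sees by conditioning on the family and the other coordinates. So at the minimizer
$$0<s\le1,\qquad \mu_j+s\nu_j=(1-s)\,b_j/a.\tag{3}$$

We use the following standard fact.

**Persistence of zeros.** Suppose continuous maps $F_n$ converge uniformly near $z_0$ to a $C^1$ map $F$, with $F(z_0)=0$ and $DF(z_0)$ invertible. Then $F_n$ has zeros converging to $z_0$. To see this, apply Brouwer's theorem to $z-DF(z_0)^{-1}F_n(z)$ on small balls about $z_0$.

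### Proof of Theorem 1(a)

Suppose $\delta>0$. Put
$$r_j=\frac{b_j}a,\qquad t=\sum_{j\ge2}r_j,\qquad \zeta=\frac{1-s}{1+s}\in[0,1).$$

*Step 1: the first weight is largest.* Fix $j\ge2$. Let $d=b_1-b_j$ and $U=aA+\sum_{i\ne1,j}b_iB_i$. Subtracting two equations in (2) gives
$$\lambda d=2p_1q_j\,\mathbb E\sigma(-d-U)-2q_1p_j\,\mathbb E\sigma(d-U).$$
Since $p_1q_j\ge q_1p_j$, the right side would be positive if $d<0$. Hence $b_1\ge b_j$. As $\sum_jr_j<1$, it follows that $r_j\le1/2$ for $j\ge2$ and $t\le1-1/k$.

*Step 2: tilted means.* For $x,h\ge0$,
$$e^{-2h}\le\frac{\sigma(-x-2h)}{\sigma(-x)}\le e^{-h}\le\frac{1+e^{-2h}}2\le\frac{\sigma(x)}{\sigma(x+2h)}.$$
The first two inequalities hold because $-\log\sigma(-x)$ has derivative in $[1/2,1]$. The last ratio is smallest at $x=0$. Since $a\pm W>0$ everywhere, conditioning on the other coordinates gives
$$e^{2(\theta_j-b_j)}\le\frac{1+\mu_j}{1-\mu_j}\le e^{2(\theta_j-b_j)}\frac{1+e^{2b_j}}2\le\frac{1+\nu_j}{1-\nu_j}.\tag{4}$$
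In particular, $\tanh(\theta_j-b_j)\le\mu_j\le\nu_j$. Then (3) gives $\mu_j\le\zeta r_j$. Setting $b_j'=\min\{b_j,\theta_j\}$ and $m_j=\tanh(\theta_j-b_j')$, we obtain
$$0\le m_j\le\zeta r_j.\tag{5}$$

*Step 3: isolating the first shortcut.* Let
$$D=\sum_{j\ge2}b_j'(1+B_j),\qquad \Phi=\frac{\mathbb E\sigma(-D)}{\prod_{j\ge2}(1-\rho_j)}.$$
On $\{B_1=-1\}$ we have $a+W>D$. Also $\sigma(a-W)>1/2$ everywhere. Therefore
$$T(1-\mu_1)<(1-\epsilon)\Pi\Phi,\qquad N(1+\nu_1)>\epsilon(1+\rho_1)/2.$$
By (3),
$$\frac{T(1-\mu_1)}{N(1+\nu_1)}=1+\frac{(1-s)(1-r_1)}{s(1+\nu_1)}\ge1+\frac{(1-s)t}{2s}=1+\frac{\zeta t}{1-\zeta}.$$
It thus suffices to prove
$$\Phi\le(1-2^{-k})\Big(1+\frac{\zeta t}{1-\zeta}\Big).\tag{6}$$
For $k=1$ this holds because $\Phi=1/2$. Assume $k\ge2$.

*Step 4: bounding $\Phi$.* Since $D\ge0$, we have $\sigma(-D)\le e^{-D}-\frac12e^{-2D}$. Direct calculation gives
$$\mathbb Ee^{-b_j'(1+B_j)}=\frac{1-\rho_j}{1-m_j},\qquad \mathbb Ee^{-2b_j'(1+B_j)}=\frac{1-\rho_j}{1-m_j}\cdot\frac{g_j}2,$$
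where $g_j=1-m_j+(1+m_j)e^{-2b_j'}$.

Call $j\ge2$ *steep* if $g_j<1$. Put $M=\sum_{j\ge2}m_j\le\zeta t$, and let $M'$ be the same sum over steep indices. Using $\prod(1-m_j)\ge1-\sum m_j$ twice,
$$\Phi\le\frac{1-2^{-k}\prod_{j\ge2}g_j}{\prod_{j\ge2}(1-m_j)}\le\frac{1-2^{-k}(1-M')}{1-M}.$$
So (6) follows from
$$\frac{M+M'/(2^k-1)}{1-M}\le\frac{\zeta t}{1-\zeta}.\tag{7}$$

If $\zeta>1/2$, the numerator on the left is at most $\zeta t(1+1/k)$. The denominator is at least $1-\zeta+\zeta/k\ge(1-\zeta)(1+1/k)$. This gives (7).

If $\zeta\le1/2$, then $s\ge1/3$, and $m_j\le1/4$ for $j\ge2$ by (5). A steep index has $m_j>0$, $b_j'=b_j$ and $e^{2b_j}>(1+m_j)/m_j$. By (4),
$$\frac{1+\nu_j}{1-\nu_j}\ge\frac{1+m_j}{1-m_j}\cdot\frac{1+2m_j}{2m_j}\ge5,$$
where the last inequality is equivalent to $(1-3m_j)(1-4m_j)\ge0$. Thus $\nu_j\ge2/3\ge8m_j/3$, and
$$\zeta r_j=\frac{\mu_j+s\nu_j}{1+s}\ge m_j\frac{1+8s/3}{1+s}\ge\frac43m_j.$$
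Together with (5), this gives $M+M'/3\le\zeta t$. Since $2^k-1\ge3$ and $1-M\ge1-\zeta$, (7) follows. ∎

### Proof of Theorem 1(b)

For $k=1$, use (1). For $k\ge2$, fix $\rho_2,\dots,\rho_k$ and $c>0$. Let $q=q_1\to0$, and set
$$\epsilon=cq,\qquad L=\log(1/q),\qquad\lambda=2q/\sqrt L.$$
We use Li's coordinates $u=a+b_1$ and $v=a-b_1$. With $V=\sum_{j\ge2}b_jB_j$, the equations (2) become
$$\begin{aligned}
\lambda u/2&=(1-\epsilon)p_1\mathbb E\sigma(-u-V)-\epsilon q\,\mathbb E\sigma(u-V),\\
\lambda b_j&=(1-\epsilon)p_1\mathbb E[B_j\sigma(-u-V)]+O(q)\qquad(j\ge2),\\
\lambda v/2&=(1-\epsilon)q\,\mathbb E\sigma(-v-V)-\epsilon p_1\mathbb E\sigma(v-V).
\end{aligned}$$
Write $u=\xi-\log(q\sqrt L)$. Divide the first two lines by $q\sqrt L$ and the third by $q$. Locally uniformly in $(\xi,b_2,\dots,b_k,v)$, the system converges to
$$\mathbb Ee^{-\xi-V}=1,\qquad \mathbb E[B_je^{-\xi-V}]=0,\qquad \mathbb E\sigma(-v-V)-c\,\mathbb E\sigma(v-V)=0.$$

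The first two conditions are the critical-point equations of $\xi+\mathbb Ee^{-\xi-V}$, whose Hessian is positive definite. Their solution has $b_j=\theta_j$. The last condition has a unique root $v_0$, with negative derivative in $v$. The full Jacobian is block triangular and invertible.

By persistence, $\delta\to v_0-\Theta$, where $\Theta=\sum_{j\ge2}\theta_j$. This limit is positive when
$$c<\frac{\mathbb E\sigma(-\Theta-V)}{\mathbb E\sigma(\Theta-V)}=\prod_{j\ge2}(1-\rho_j)\cdot\frac{\mathbb E_0\sigma(\Theta+V)}{\mathbb E\sigma(\Theta-V)}.$$
Here $b_j=\theta_j$, and $\mathbb E_0$ averages over uniform signs. The equality uses $\sigma(-x)=e^{-x}\sigma(x)$.

As $q\to0$, we have $\omega(1+\rho_1)/\Pi\to c/\prod_{j\ge2}(1-\rho_j)$. Any valid constant in (a) is therefore at least $\mathbb E_0\sigma(\Theta+V)/\mathbb E\sigma(\Theta-V)$. As $\rho_2,\dots,\rho_k\to1$, the numerator tends to $1-2^{-k}$ and the denominator to $1/2$. ∎

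### Proof of Theorem 1(c)

We first show that any weights with $b\ge0$ and $a=\sum_jb_j$ satisfy
$$T\prod_j(1-\mu_j)\ge(1-\epsilon)\Pi/2.\tag{8}$$
Put $D_j=b_j(1+B_j)$ and $D=\sum_jD_j=a+W$. Reweighting by $e^{-D}$ gives a product law with means $\tilde m_j=\tanh(\theta_j-b_j)$. Under this law, let $H$ and $H_j$ be the means of $\sigma(D)$ and $\sigma(D-D_j)$. Then
$$T=(1-\epsilon)H\prod_j\frac{1-\rho_j}{1-\tilde m_j},\qquad 1-\mu_j=(1-\tilde m_j)\frac{H_j}H.$$
Concavity of $\sigma$ on $[0,\infty)$ gives $\sum_j[\sigma(D)-\sigma(D-D_j)]\le\sigma(D)-\frac12$. Hence
$$H\prod_j\frac{H_j}H\ge H-\sum_j(H-H_j)\ge\frac12,$$
which proves (8).

Now minimize $J_\lambda$ on the cone $\{b\ge0,\ a\ge\sum_jb_j\}$. The constrained minimizer is continuous in $\lambda\ge0$. There is a multiplier $\eta\ge0$ with $\eta\delta=0$ and
$$\lambda a=T-N+\eta,\qquad \lambda b_j\ge T\mu_j+N\nu_j-\eta,\tag{9}$$
with equality when $b_j>0$.

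At $\lambda=0$ we have $\lambda a=0$. As $\lambda\to\infty$ the weights vanish, so $\liminf\lambda a\ge\frac12-\epsilon$, which exceeds $\epsilon R$ by hypothesis. Choose $\lambda>0$ with $\lambda a=\epsilon R$. Then
$$T=\epsilon R+N-\eta\le\epsilon(1+R).$$
If $b_j>0$, the weight defining $\nu_j$ decreases in $B_j$, so $\nu_j\le\rho_j$. Thus
$$-\mu_j\le\frac{\rho_j(N-\eta)}T=\rho_j\Big(1-\frac{\epsilon R}T\Big)\le\frac{\rho_j}{1+R}.$$
If $b_j=0$, then $\mu_j=\rho_j$ and the final bound still holds. Consequently
$$T\prod_j(1-\mu_j)<e\,\epsilon(1+R)\le(1-\epsilon)\Pi/2.$$
By (8), $\delta>0$, and so $\eta=0$. Now (9) excludes $b_j=0$, since there $\mu_j=\nu_j=\rho_j>0$. The constrained minimizer is interior to the cone and is therefore the global minimizer. ∎

### Estimates for family mixtures

For the next two proofs, $b>0$ denotes the common shortcut weight. Put $\bar B=k^{-1}\sum_jB_j$, so $W=kb\bar B$, and let $m=\tanh(\theta-b)$. We drop the index from $\mu_j$ and $\nu_j$.

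The function $\log\sigma$ is $1$-Lipschitz. So within family $l$, both tilted means are at least $\tanh(\operatorname{artanh}\rho^{(l)}-b)\ge m$. Averaging over families and using (3), the minimizer satisfies
$$\mu,\nu\ge m,\qquad m\le b/a.\tag{10}$$

Next, $\mathbb Ee^{-W}=\sum_l\alpha_l(\cosh b-\rho^{(l)}\sinh b)^k$. Uniformly over $b\ge\theta/2$, the families with $\rho^{(l)}>\rho$ contribute an exponentially small fraction of this sum. Since $\sigma(-x)\le e^{-x}$,
$$T\le(1+o(1))\,\alpha e^{-a}\Big(\frac{\cosh(\theta-b)}{\cosh\theta}\Big)^k=(1+o(1))\,\Pi_ke^{-\delta}(1-m)^{-k}.\tag{11}$$

Suppose also that $b$ is bounded and $a/k+bm$ is bounded below by a positive constant. Under the law reweighted by $e^{-W}$, Hoeffding's inequality shows that the mean of $\sigma(a+W)$ is $1-e^{-\Omega(k)}$. Use $\sigma(-x)=e^{-x}\sigma(x)$ and $\epsilon\to0$. Uniformly over such weights,
$$\text{(11) holds with equality},\qquad \mu=m+O(e^{-\Omega(k)}).\tag{12}$$

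### Proof of Theorem 2

For (a), write $a=k\theta+\xi$ and $b=\theta+\beta/k$. The following limits are locally uniform in $(\xi,\beta)$. By (12), $T/\Pi_k\to e^{-\xi}$ and $k\mu\to-\beta$. Also $a-W\to\infty$ in probability, so $N/\epsilon\to1$ and $\nu\to\bar\rho$. Hence
$$\frac1{\Pi_k}\big(T-N-\lambda a,\ k(T\mu+N\nu-\lambda b)\big)\to\big(e^{-\xi}-y,\ -\beta e^{-\xi}+x-y\big).$$
The limit has a nondegenerate zero at $\xi=-\log y$, $\beta=x/y-1$. Persistence and $\delta=\xi-\beta$ prove (a).

To control all penalties, suppose $\lambda_k$ is invariant along a subsequence. By (10), $m<1/k$, so $b\ge\theta-O(1/k)$. Then $a-W\ge kb(1-\bar B)\to\infty$ in probability. Again $N\sim\epsilon$ and $\nu\to\bar\rho$.

Put $z=ks\nu$, which is positive for large $k$. Equations (3) and (10) give $m\le\mu\le(1-z)/k$. By (11),
$$\frac{k\bar\rho\,\epsilon}{\Pi_k}\sim\frac{zT}{\Pi_k}\le(1+o(1))\,z\Big(1+\frac{z-1}k\Big)^{-k}.$$
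The right side tends to zero if $z\to0$. It also does so if $z\to\infty$, because $(1+(z-1)/k)^k\ge(z+1)^2/4$ for $z\ge1$ and $k\ge2$. Since $x>0$, the variable $z$ stays in a compact subset of $(0,\infty)$. Therefore
$$x\le\max_{z>0}ze^{1-z}=1,$$
which proves (b).

It also follows that $s\to0$ and that $T/\Pi_k$ is bounded away from $0$ and $\infty$. Since $\delta>0$, (11) forces $m\ge-O(1/k)$. Thus $b=\theta+O(1/k)$, and (11) then forces $\delta=O(1)$. So $a\sim k\theta$, and (2) gives $k\theta\lambda_k/\Pi_k\sim T/\Pi_k$.

All rescaled invariant penalties therefore lie in one compact subset of $(0,\infty)$ for large $k$. By (a), their limit points lie in $[y_-,y_+]$, and each $y\in(y_-,y_+)$ is eventually invariant. This proves (c). ∎

### Proof of Theorem 3

We determine the attainable values of $a/(kb)$.

*Upper bound.* Suppose $a/(kb)\ge t>0$ along a subsequence of minimizers. By (10), $b'=\min\{b,\theta\}\to\theta$. Pointwise,
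$$\sigma(-a-W)\le\min\{1,e^{-kb(t+\bar B)}\}\le e^{-kb'(t+\bar B)}.$$
Thus $T\le e^{-k(\theta t+I(0))+o(k)}$. The binomial large-deviation estimate in a family of correlation $\rho$ gives
$$N\ge\tfrac\epsilon2\,\mathbb P(\bar B\le t)\ge e^{-k(\kappa+I(\min\{t,\rho\}))+o(k)}.$$
Since $N\le T$, we get $\kappa\ge K(t)$. Moreover $a\to\infty$, so $\lambda\le T/a$ is exponentially small.

*Attainment.* Fix $t>0$ with $K(t)<\kappa$, and set $\lambda=e^{-k(\theta t+I(0))}$. Let $(a/k,b)$ range over a small neighborhood of $(\theta t,\theta)$. By (12), uniformly there,
$$k^{-1}\log T=-a/k+\log\cosh(\theta-b)-I(0)+o(1).$$
Put $h=\theta-\operatorname{artanh}\min\{t,\rho\}\in[0,\theta)$. For $b\ge h$ we have $\sigma(x)\le e^{hx/b}$, so
$$k^{-1}\log N\le-\kappa+\frac{ha}{kb}+\log(\cosh h-\rho\sinh h)+o(1).$$
At the center of the neighborhood, the right side tends to $-\kappa-I(\min\{t,\rho\})$, which is less than $-\theta t-I(0)$. So $s\to0$ uniformly if the neighborhood is small enough. Consequently
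$$\Big(\frac1k\log\frac{T-N}{\lambda a},\ \mu+s\nu-(1-s)\frac ba\Big)=\Big(\theta t-\frac ak+\log\cosh(\theta-b),\ \tanh(\theta-b)\Big)+o(1).$$
Zeros of the left side solve (2). The limit map has a nondegenerate zero at the center. By persistence, the minimizer has
$$a/k\to\theta t,\qquad b\to\theta,\qquad s\to0.\tag{13}$$

*Test error.* On the test family, $\bar B\to-\tau$ and $A\to1$ in probability. If $\kappa>K(\tau)$, apply (13) with $t$ slightly above $\tau$, and the error tends to $0$.

If $\kappa<K(\tau)$, choose $t<\tau$ with $K(t)>\kappa$. For large $k$, every penalty has $a/(kb)<t$, and hence error at least $\mathbb P_{\rm test}(\bar B<-t)\to1$. Finally, the upper bound shows that $\lambda_k\ge e^{-o(k)}$ forces $a/(kb)\to0$, so the error again tends to $1$. ∎

## B Finite-Sample and Supplementary Results

### Proof of Theorem 4

Here $b$ is again a vector, and the examples are $(A^i,B^i)$. Call an example *clean* if $A^i=1$ and *noisy* otherwise.

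We use one sampling fact. Let $t_k\to t\in(-1,1)$ be attainable values of $\bar B$, with $I(t)<\chi$. With probability tending to one, the clean examples with $\bar B^i=t_k$ form a fraction $e^{-kI(t)+o(k)}$ of the sample, and their mean vector is within $k^{-2}$ of $t_k\mathbf 1$ in every coordinate. The count follows from Stirling's formula and binomial concentration. Since the count is exponentially large, the mean estimate follows from Hoeffding's inequality and a union bound.

**Case 1: $\chi<I(0)$.** Chernoff's bound gives $\mathbb P(\bar B\le0)\le e^{-kI(0)}$. So with probability tending to one, every example has $\sum_jB_j^i\ge1$. For any $\lambda>0$, stationarity then gives
$$\lambda\Big(\sum_jb_j-a\Big)=\frac1n\sum_i\Big(\sum_jB^i_j-A^i\Big)\sigma(-aA^i-b\cdot B^i)\ge0.$$
No penalty is invariant.

**Case 2: $I(0)<\chi<\kappa$.** With probability tending to one, all examples are clean. Apply the sampling fact at $t_k=0$ for even $k$, and at both $\pm1/k$ for odd $k$. The convex hull of the $B^i$ then contains a vector $v$ with $\|v\|_2\le k^{-3/2}$.

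Fix such a sample and let $\lambda\downarrow0$. The data are separable, so the norm $r$ of the minimizer tends to infinity. The competitor $(r,0)$ has the same penalty, so
$$\ell(a+b\cdot B^i)\le n\,\ell(r)\quad\text{for every }i.$$
Every limit point $(a_0,b_0)$ of $(a,b)/r$ thus satisfies $a_0+b_0\cdot B^i\ge1$ for all $i$, and hence $a_0+b_0\cdot v\ge1$. Since $a_0\le1-\|b_0\|_2^2/2$, this gives $\|b_0\|_2\le2\|v\|_2$. Therefore $\|b_0\|_1\le2/k$ and $a_0\ge1-2/k^3$. For $k\ge3$, all sufficiently small penalties are invariant.

**Case 3: $\min\{\chi,\kappa\}>K(1)$.** Choose $t>1$ with $K(t)<\min\{\chi,\kappa\}$, and let $\lambda=e^{-kK(t)}$. By (13), the population minimizer has $\delta\sim k\theta(t-1)$ and $T+N=O(k\lambda)$.

At that point, the gradient of the empirical objective has mean zero and expected squared norm at most $(k+1)(T+N)/n$. By $\lambda$-strong convexity, the expected squared distance between the two minimizers is $O(k^2/(n\lambda))$. This is exponentially small, so $P_k\to1$.

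**Case 4: $\kappa<\min\{\chi,K(1)\}$.** By Case 1 we may assume $\chi\ge I(0)$. For $t\in(0,\rho)$, put
$$\vartheta=\frac{I(0)-I(t)}t<\theta.$$
As $t\downarrow0$, $\vartheta\to\theta$. Fix $t$ with $I(0)+\vartheta>\kappa$. With probability tending to one, all of the following hold, with deterministic $o(\cdot)$ terms:

- the sampling fact holds at $t$;
- the noisy examples form a fraction $e^{-k\kappa+o(k)}$ of the sample;
- over noisy examples, every coordinate of $B^i$ averages to $\rho+o(1)$, uniformly, and $|\bar B^i-\rho|$ averages to $o(1)$;
- $n^{-1}\sum_ie^{-k\theta\bar B^i}\le k\,e^{-kI(0)}$.

The second and third statements use $\chi>\kappa$. The last is Markov's inequality.

Suppose that for infinitely many $k$ such a sample admits an invariant penalty. Define $T,N,s,\mu,\nu$ using the empirical law of the clean and noisy examples, so that (2) and (3) hold. Put $c=\|b\|_1/k<a/k$ and $G=-k^{-1}\log T$.

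Each noisy example has weight $\sigma(a-b\cdot B^i)\in[1/2,1]$. Since $N\le T$,
$$G\le\kappa+o(1).\tag{14}$$
The same bounds on the weights give $k^{-1}\sum_j\nu_j=\rho+o(1)$. The weights decrease in $b\cdot B^i$, so Chebyshev's sum inequality gives $b\cdot\nu\le kc(\rho+o(1))$. By (3),
$$b\cdot\mu\ge-skc(\rho+o(1)),\qquad \sum_j\mu_j\le1-sk(\rho-o(1)).$$

Apply Jensen's inequality with probabilities $\sigma(-a-b\cdot B^i)/(nT)$ on the clean examples. Using $1/\sigma(-x)\ge e^x$, we get
$$k\,e^{-kI(0)}\ge\frac1n\sum_{i\text{ clean}}e^{-k\theta\bar B^i}\ge T\exp\Big(a+\sum_j(b_j-\theta)\mu_j\Big).$$
Therefore
$$G\ge a/k+I(0)+s\rho(\theta-c)-o(1)(1+c).\tag{15}$$

For a bound in the other direction, restrict the sum defining $T$ to clean examples with $\bar B^i=t_k$. Their margins are positive, and $\sigma(-x)\ge e^{-x}/2$ for $x\ge0$. Jensen's inequality and the sampling fact give
$$G\le a/k+I(t)+ct+o(1)(1+c).\tag{16}$$

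Since $a/k>c$ and $s\rho\le\rho<1$, (14) and (15) show that $c$ is bounded. Pass to a subsequence on which $c$ and $s$ converge, keeping the same letters for the limits. Comparing (15) with (16),
$$s\rho(\theta-c)\le t(c-\vartheta).$$
If $c<\vartheta$, the left side is nonnegative and the right side is negative. Hence $c\ge\vartheta$. Now (14) and (15) give
$$\kappa\ge I(0)+(1-s\rho)c+s\rho\theta\ge I(0)+\vartheta>\kappa,$$
a contradiction. ∎

### Ridge gives no gain for the exponential loss

In the setting of Theorem 1, replace $\ell(t)$ by $e^{-t}$. Write $w=(a,b)$, indexed from $0$, and put $\theta_0=\frac12\log(1/\omega)$. Let $L$ be the expected loss at the minimizer. By independence, stationarity reads $\lambda w_i=L\tanh(\theta_i-w_i)$. Equivalently,
$$\theta_i=\phi(w_i),\qquad \phi(u)=u+\operatorname{artanh}(\lambda u/L).$$
All the $w_i$ are therefore positive. On the nonnegative part of its domain, $\phi$ is strictly increasing and convex with $\phi(0)=0$, and hence superadditive. So $a>\sum_jb_j$ implies $\theta_0>\sum_{j\ge1}\theta_j$, which is (1). ∎
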